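# A Pure PESP Formulation of Integrated Periodic Timetabling and Passenger Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether passenger route choice adds modeling power to the Periodic Event Scheduling Problem (PESP), and show that it does not. For every period time $T\ge3$, every integrated timetabling and routing instance with integer time data extends to a polynomial-size PESP instance with the same period time. Minimizing over the auxiliary events returns the exact total travel time of every real-valued timetable. On connected networks, each pair of a polytrope and a passenger routing lifts to a single polytrope. More generally, for $T\ge 3$ we characterize all functions that PESP with integer bounds can express. If rational bounds are allowed, the size of the extension can be reduced to the order of the number of origins times the number of activities, which is optimal on a corridor with suitable large demands. Vehicle capacities change the picture. With centrally assigned fractional passenger flows, exact PESP extensions exist but can require exponentially many events. If passengers insist on shortest routes, there may be no extension at all.

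**2012 ACM Subject Classification** Applied computing → Transportation; Mathematics of computing → Combinatorial optimization

**Keywords and phrases** Periodic Timetabling, Passenger Routing, Polytropes, Extended Formulations

## 1 Introduction

The quality of a public transport timetable depends on the routes that passengers take, and these routes depend on the timetable. The *Periodic Event Scheduling Problem* (PESP) [15] assigns a fixed weight to each activity, and hence appears unable to capture this interaction. *Integrated Periodic Timetabling and Passenger Routing* (TimPass) is therefore studied as a more general problem, with its own models and algorithms [9, 14].

Löbel and Lindner [9] describe the difference geometrically. The feasible tensions of a PESP instance decompose into polytropes [1], and the objective is linear on each of them. Route choice introduces a second structure, the shortest path subdivision. Its walls cut through the polytropes and involve up to four events, whereas a PESP constraint involves two. In this paper, we ask whether the second structure is a shadow of the first: *Is there a larger PESP instance whose projection to the original events is TimPass?*

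NP-completeness does not answer this question. It relates decision problems, while we ask for a single network that reproduces the objective value of every real-valued timetable. Indeed, we will meet an objective that can be evaluated in polynomial time and for which every such network is exponentially large.

Our main contribution is an affirmative answer for integer time data and every period time $T\ge3$. For a network with activities $A$ and origin-destination pairs $\mathcal D$, there is such a PESP instance of size $O(|\mathcal D||A|)$ with integer bounds. If the events are connected, the shortest path subdivision is induced by the lower envelope of its polytropes (Theorem 11). With rational bounds, size $O(|V_{\text{source}}||A|)$ suffices, where $V_{\text{source}}$ is the set of origins (Theorem 12). We also determine exactly which functions can be expressed with integer bounds when $T\geq 3$ (Theorem 13).

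We complement these results by lower bounds that hold even for real activity bounds. A corridor with $n$ stations requires $\Omega(n\log n)$ activities for unit demands, and $\binom n2$ events for suitable exponentially large demands. The latter matches our construction up to a constant factor (Theorem 17). Under vehicle capacities, extensions can be forced to have exponential size if passenger flows are fractional and centrally assigned (Theorem 18). They may fail to exist if only shortest routes are used (Theorem 19).

Earlier work on the modeling power of PESP treats particular requirements. Parallel activities express disjunctions on one pair of events [15]. Liebchen and Möhring [8] collect many further constructions and identify symmetry as a requirement outside PESP. Closest to our question, Kroon, Peeters, Wagenaar, and Zuidwijk [7] show that, under certain conditions, the choice of connecting trains can be modeled by pure PESP constraints. In the aperiodic setting, a translation of disjunctive temporal constraints into constraints on pairs of time points is attributed to Planken [13]. Our notion of extension is that of expressibility in valued constraint satisfaction [2], and Theorem 13 is in the spirit of mixed-integer representability [5]. We are not aware of an earlier exact PESP model of route choice, or of an earlier characterization.

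Section 2 defines PESP extensions, and Section 3 shows how to compute with binary variables inside an event-activity network. We construct the extensions in Section 4 and prove the lower bounds in Section 5. Section 6 lists open questions.

## 2 Problem Modeling

### 2.1 PESP Extensions

▶ **Definition 1** (PESP). *A* PESP instance *$J$ consists of a directed graph with* events *$W$ and possibly parallel* activities *$B$, a period time $T\in\mathbb N$, bounds $\ell,u\in\mathbb R^B$ with $0\le u-\ell<T$, and weights $w\in\mathbb R^B$. A timetable $\pi\in\mathbb R^W$ is* feasible *if there is an offset $z\in\mathbb Z^B$ with*
$$x_a:=\pi_j-\pi_i+Tz_a\in[\ell_a,u_a]\qquad\text{for all }a=(i,j)\in B.$$
*The* tension *$x$ is then unique, and we set $F_J(\pi):=w^\top x$. For infeasible $\pi$, we set $F_J(\pi):=\infty$. We call $J$* integral *if $\ell$ and $u$ are integer. Its* size *is $|W|+|B|$.*

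The feasible tensions with a given offset, if there are any, form a polytope called a *polytrope* [1, 9]. A polytrope is determined by the signed sums of the tensions along cycles, and these sums are multiples of $T$. Hence the polytropes are finite in number and pairwise disjoint. They are the connected components of the space of feasible tensions.

▶ **Definition 2** (Extension). *Let $T$ be given, let $E$ be finite and non-empty, and let $F:\mathbb R^E\to\mathbb R\cup\{\infty\}$. A* PESP extension *of $F$ is a PESP instance $J$ with period time $T$ and events $W\supseteq E$ such that*
$$F(\pi)=\min\{F_J(\hat\pi)\mid\hat\pi\in\mathbb R^W,\ \hat\pi|_E=\pi\}\qquad\text{for all }\pi\in\mathbb R^E.$$

The minimum exists because $F_J$ is periodic and lower semicontinuous.

▶ Remark 3. The usual conventions $w\ge0$ and $0\le\ell<T$ can be restored by reversing activities and shifting bounds by multiples of $T$. This changes $F_J$ only by a constant.

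### 2.2 The TimPass Objective

We use the model of [9]. A TimPass instance $I$ has a network $G=(V,A)$ whose vertices are events $E$, source cells $V_{\text{source}}$, and target cells. *Access activities* lead from source cells to departure events and from arrival events to target cells. They have fixed lengths $\ell_a=u_a$.

All other activities join two events and are constrained as in Definition 1. They form the *event network*. Among them, the driving, dwelling, and transfer activities are called *passenger activities*. We put $\rho_a:=\rho$ for transfers, where $\rho$ is the transfer penalty, and $\rho_a:=0$ otherwise.

A *route* is a path from a source cell to a target cell along access and passenger activities. Given a tension $x$, an access activity costs $c^x_a:=\ell_a$, and a passenger activity costs $c^x_a:=x_a+\rho_a$. Each origin-destination (OD) pair $(s,t)\in\mathcal D$ has a demand $d_{st}>0$.

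▶ **Definition 4** (Travel Time Function). *For a feasible timetable $\pi\in\mathbb R^E$ of the event network with tension $x$, let*
$$F_I(\pi):=\sum_{(s,t)\in\mathcal D}d_{st}\min\{c^x(p)\mid p\text{ is an }s\text{-}t\text{-route}\}.$$
*For infeasible $\pi$, let $F_I(\pi):=\infty$. TimPass is the problem of minimizing $F_I$.*

We assume throughout that $T\ge3$, and that the data $\ell,u,\rho$ of a TimPass instance are non-negative integers. Rational data can be brought into this form by changing the unit of time. We also assume that $G$ has no isolated vertices, that $\mathcal D\neq\emptyset$, and that every OD pair has a route.

## 3 Binary Variables in Event-Activity Networks

The TimPass objective multiplies tensions by binary routing variables. In this section, we realize such variables and products by events and activities.

### 3.1 Switches

Let $h:=\lfloor(T-1)/2\rfloor$, so that $h\ge1$ and $2h<T\le4h$. Since $2h<T$,
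$$y\in[-h,2h],\quad y'\in[0,h],\quad y\equiv y'\bmod T\qquad\Longrightarrow\qquad y=y'.\tag{1}$$
An activity $a$ is *short* if $u_a-\ell_a\le h$. For $0<c<T$, two parallel activities $(i,j)$ with bounds $[0,c]$ and $[c,T]$ express that $\pi_j-\pi_i\in\{0,c\}$ modulo $T$ [15].

▶ **Definition 5** (Switch). *A* switch *at an event $i$ consists of two new events $i',i''$ and six activities expressing that, modulo $T$,*
$$\pi_{i'}-\pi_i\in\{0,h\},\qquad\pi_{i''}-\pi_{i'}\in\{0,h\},\qquad\pi_{i''}-\pi_i\in\{0,2h\}.$$

As $0,h,2h$ are distinct modulo $T$, the solutions are $\pi_{i'}\equiv\pi_i+\beta h$ and $\pi_{i''}\equiv\pi_i+2\beta h$ with $\beta\in\{0,1\}$. We call $\beta$ the *state* of the switch. The activity $(i,i')$ with bounds $[0,h]$ is its *indicator*. It is short and has tension $\beta h$.

▶ **Lemma 6.** *Let $a=(i,j)$ be a short activity with integer bounds and slack $y:=x_a-\ell_a$. Each of the following can be achieved by adding a constant number of events and activities with integer bounds, without imposing any other restriction.*

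1. *(Copy) A switch at $i$ and a switch at $j$ have the same state.*
2. *(Add) The states of three switches at one event satisfy $\gamma=\beta_1+\beta_2$.*
3. *(Multiply) Given switches at $i$ and $j$ with a common state $\beta$, a new activity has tension $\beta y$.*

**Proof.** (1) Add activities $(i',j')$ and $(i'',j'')$ with the bounds of $a$. Let $\delta$ be the state at $j$ minus the state at $i$. If $\delta=0$, both new activities are feasible with tension $x_a$. Conversely, suppose that both are feasible. Then (1) gives $y+\delta h\in[0,h]$. Hence $y+2\delta h\in[-h,2h]$, and (1) gives $y+2\delta h\in[0,h]$. Since $y\in[0,h]$, this forces $\delta=0$.

(2) Let the switches be at $i$, and let $(i,i_1')$ be the indicator of $\beta_1$. Place a new switch at $i_1'$, and copy $\beta_2$ to it along $(i,i'_1)$. The head of its indicator takes place at time $\pi_i+(\beta_1+\beta_2)h$. Join this event to the head of the indicator of $\gamma$ by an activity with bounds $[0,0]$. By (1), this activity is feasible if and only if $\beta_1+\beta_2-\gamma=0$.

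(3) Add an event $k$, activities $(i,k)$ and $(k,i')$ with bounds $[0,h]$, and activities $(k,j)$ and $(k,j')$ with bounds $[\ell_a,\ell_a+h]$. Let $\xi\in[0,h]$ be the tension of $(i,k)$. By (1), the other three activities are feasible if and only if
$$\beta h-\xi,\qquad y-\xi,\qquad y+\beta h-\xi$$
all lie in $[0,h]$. For $\beta=0$ this is equivalent to $\xi=0$, and for $\beta=1$ to $\xi=y$. ◀

The last construction realizes McCormick's inequalities [11] for the product $\beta y$. The inequality with three variables becomes a constraint on two events, because $j'$ already carries the sum $y+\beta h$.

### 3.2 Local Programs and Choices

▶ **Definition 7** (Local Program). *A* local program *on an integral PESP instance has binary variables, each located at an event or at an activity. A variable is* visible *at its event or at both ends of its activity, respectively. In addition to the PESP constraints, the program may contain*

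- equations *$\gamma=1$ and $\gamma=\beta_1+\dots+\beta_k$, $k\ge0$, whose variables are visible at a common event,*
- conditions *$\beta(x_a-\ell_a)=0$, where $\beta$ is located at $a$.*

*Its objective is a linear combination of tensions $x_a$, variables $\beta$, and products $\beta x_a$ with $\beta$ located at $a$. Its size counts events, activities, variables, and occurrences of variables.*

▶ **Proposition 8.** *For every local program on $J$, there is an integral PESP instance $\hat J$ of linear size that contains the network of $J$ and has a switch for each variable, such that:*

1. *Restricting to $J$ and reading the switches maps the feasible timetables of $\hat J$ onto the feasible solutions of the program, and preserves objective values.*
2. *If there are no conditions, the polytropes of $\hat J$ correspond bijectively to the pairs $(R,\beta)$, where $R$ is a polytrope of $J$ and $\beta$ is a binary solution of the equations. The polytrope of $(R,\beta)$ has switch states $\beta$ and projects onto $R$.*

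**Proof.** Parallel to each activity $a$, add a path of four short activities with integer bounds that sum to $\ell_a$ and $u_a$, respectively. This is possible because $u_a-\ell_a<4h$. Subdivisions of this kind also appear in [6]. The four tensions sum to $x_a$, since their sum lies in $[\ell_a,u_a]$ and is congruent to $x_a$. Conversely, every feasible $x_a$ can be split in this way.

A variable at an event becomes a switch there. A variable $\beta$ at an activity $a$ becomes five switches along the path of $a$, linked by the Copy construction. We apply Multiply to the four short activities and obtain tensions $\xi_1,\dots,\xi_4$ with
$$\beta x_a=\beta\ell_a+\xi_1+\dots+\xi_4.$$
An indicator has tension $\beta h$, so the objective is now linear in the tensions. A condition is imposed by setting the upper bounds of $\xi_1,\dots,\xi_4$ to zero.

A state is fixed by an activity with bounds $[0,0]$ or $[h,h]$ parallel to the indicator. For an equation $\gamma=\beta_1+\dots+\beta_k$, we introduce switches for the partial sums, starting with $0$, and apply Add $k$ times. No solution is lost, as the partial sums of a solution are binary. This proves (1).

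For (2), fix $R$ and $\beta$. The tensions $x\in R$ together with their splittings form a polytope that projects onto $R$. By the proof of Lemma 6, all remaining tensions are affine functions on this polytope. The tension space of $\hat J$ is thus a finite disjoint union of non-empty polytopes, one for each pair $(R,\beta)$. These are its connected components, and hence its polytropes. ◀

A *free path* consists of four activities with bounds $[0,h]$ whose inner events are new. Since $4h\ge T$, it does not restrict its ends. Free paths let us move variables between arbitrary events.

An *alternative* is a set of weighted activities with integer bounds between events of $J$, together with a constant. Its cost at $\pi$ is the constant plus the weighted tension, or $\infty$ if one of its activities is violated. A *choice* is a finite list of alternatives, and its value is their minimum cost. The empty choice has value $\infty$.

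▶ **Corollary 9.** *For integral $J$, the sum of $F_J$ and the values of finitely many choices has an integral PESP extension. Its size is linear in the total size of $J$ and the choices.*

**Proof.** Fix an event $o$. Locate a variable $\beta$ at $o$ for each alternative, and require the variables of each choice to sum to $1$.

For an activity $a=(i,j)$ of an alternative, add a new event $k$, an activity $(i,k)$ with the bounds of $a$, and free paths from $o$ to $i$ and from $k$ to $j$. Locate a variable at each of these nine activities, and equate them successively with $\beta$. Impose a condition on each of the four activities from $k$ to $j$. Add the terms $w_a\beta x_{(i,k)}$ to the objective, as well as $\beta$ times the constant of the alternative.

If $\beta=0$, the new activities impose no restriction and no cost. If $\beta=1$, then $\pi_k\equiv\pi_j$, and $(i,k)$ acts as $a$. Now apply Proposition 8. ◀

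## 4 TimPass as a Periodic Event Scheduling Problem

### 4.1 Introductory Example

▶ **Example 10** (Two trains). Consider driving activities $a=(1,2)$ and $b=(3,4)$ and a headway activity $(3,1)$, all with bounds $[1,2]$. Access activities of length zero lead from $s$ to the events $1$ and $3$, and from $2$ and $4$ to $t$. Let $d_{st}=2$.

The event network is a tree, so the tension space is a single polytrope, the cube $[1,2]^3$. The total travel time is $2\min\{x_a,x_b\}$, which no weights on this network can reproduce. Nor can the wall $x_a=x_b$ be made into a boundary of PESP constraints, as the proof of Theorem 19 will show.

Our extension therefore does not cut the cube. It has two polytropes, each lying above the *whole* cube, with objectives $2x_a$ and $2x_b$. The wall appears only when we take their minimum.

### 4.2 Lifting the Shortest Path Subdivision

An *$s$-$t$-flow* will mean the incidence vector of an $s$-$t$-route together with a possibly empty family of directed cycles of passenger activities, all mutually vertex-disjoint. Costs are non-negative, so a cheapest $s$-$t$-flow costs as much as a shortest route.

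▶ **Theorem 11.** *Let $I$ be a TimPass instance with $T\ge3$ and integer $\ell,u,\rho$.*

1. *$F_I$ has an integral PESP extension of size $O(|\mathcal D||A|)$.*
2. *If the event network is weakly connected, the polytropes of this extension correspond bijectively to the pairs $(R,f)$. Here, $R$ is a polytrope of the event network, and $f$ consists of an $s$-$t$-flow $f^{st}$ for each OD pair. The polytrope of $(R,f)$ projects onto $R$, and the objective on it is*
$$\sum_{(s,t)\in\mathcal D}d_{st}\sum_a c^x_af_a^{st}.\tag{2}$$

**Proof.** If the event network is disconnected, join its components by free paths that passengers cannot use. Fix a spanning tree of the event network with root $o$. We set up a local program without conditions.

For each OD pair $(s,t)$, locate a variable $f^{st}_a$ at every passenger activity $a$. For every access activity $a$ leaving $s$ or entering $t$, locate $f^{st}_a$ at the event incident with $a$. At every event $i$, introduce a binary variable $\gamma_i^{st}$ and the equations
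$$\gamma^{st}_i=\sum_{a\text{ entering }i}f^{st}_a,\qquad\gamma^{st}_i=\sum_{a\text{ leaving }i}f^{st}_a.$$

It remains to require that exactly one activity leaving $s$ is used. This is not a local equation, so we count along the tree. For $i\ne o$, locate a variable $\eta^{st}_i$ at the tree activity between $i$ and its parent, and locate $\eta_o^{st}$ at $o$. Impose
$$\eta^{st}_i=f^{st}_{(s,i)}+\sum_{j\text{ child of }i}\eta^{st}_j\quad\text{for all events }i,\qquad\eta^{st}_o=1,$$
where the first summand is omitted if $(s,i)\notin A$.

These equations have a binary solution if and only if $\sum_if^{st}_{(s,i)}=1$. Thus the whole system says that every $f^{st}$ is an $s$-$t$-flow, and $f$ determines $\gamma$ and $\eta$. The objective (2) has the form allowed in Definition 7, and its minimum over $f$ is $F_I$. The program has size $O(|A|)$ per OD pair. Both claims follow from Proposition 8. ◀

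For connected event networks, the region in which a given routing is shortest is therefore the set where its lifted polytrope attains the lower envelope. Optimizing over that polytrope amounts to the linear program solved by the coarse polytrope heuristic [9, Algorithm 15].

### 4.3 A Smaller Extension

Event times telescope along a path, as exploited in [9, Lemma 11]. The cost of a route thus consists of its boarding time, its alighting time, and an integer. We propagate the boarding time and the integer along a tree, which needs only one copy of the network per source cell.

▶ **Theorem 12.** *Let $I$ be as in Theorem 11, and let $\Lambda:=T+\sum_{a\in A}(u_a+\rho+1)$. Then $F_I$ has an integral PESP extension of size $O(|V_{\text{source}}||A|\log_T\Lambda)$, and a PESP extension with rational bounds of size $O(|V_{\text{source}}||A|)$.*

**Proof.** We start with the event network, with zero weights, and a new event $o$. We then add events, activities, and choices, and apply Corollary 9.

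*Gauges.* A gauge is a new event $g$ with an activity $(o,g)$ with bounds $[0,h]$. We denote its tension by $\langle g\rangle$. Since $2h<T$, a constraint $\langle g'\rangle-\langle g\rangle\in[\alpha,\alpha']$ is expressed by an activity $(g,g')$ with bounds $[\alpha,\alpha']\cap[-h,h]$. Alternatives may hence contain integer bounds on gauges and on their differences, as well as costs that are linear in gauges. We discard an alternative if one of its intervals is empty.

*Registers.* Let $b:=h+1=\lceil T/2\rceil$ and $\lambda:=\lceil\log_b\Lambda\rceil$. A register consists of gauges $g_0,\dots,g_{\lambda-1}$, its digits. Its value is $K=\sum_m b^m\langle g_m\rangle\in[0,b^\lambda-1]$.

For an integer $c$, let $c_0,\dots,c_{\lambda-1}$ be the base-$b$ digits of $c\bmod b^\lambda$. We create a register $K\oplus c$ with digits $g'_m$, using carry gauges $e_0,\dots,e_\lambda$ with $\langle e_0\rangle=0$. For each $m$, add a choice with one alternative for each $(\varepsilon,\varepsilon')\in\{0,1\}^2$, requiring
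$$\langle e_m\rangle=\varepsilon,\qquad\langle e_{m+1}\rangle=\varepsilon',\qquad\langle g'_m\rangle-\langle g_m\rangle=c_m+\varepsilon-b\varepsilon'.$$
Every solution satisfies $K\oplus c\equiv K+c\bmod b^\lambda$. If the digits of $K$ are integers, ordinary addition with carries provides a solution. The construction has size $O(\lambda)$.

*Phases.* Add a gauge $r_i$ for every $i\in E$. A *type* of a passenger activity $a=(i,j)$ is a triple $(q,q',\delta)$ with $q,q'\in\{0,1,2,3\}$, $\delta\equiv(q'-q)h\bmod T$, and $\ell_a-h\le\delta\le u_a+h$. There are at most $32$ types. A type *holds* if
$$\pi_i-\pi_{r_i}\equiv qh,\qquad\pi_j-\pi_{r_j}\equiv q'h,\qquad\ell_a\le\langle r_j\rangle-\langle r_i\rangle+\delta\le u_a.$$
These requirements are three activities, and they imply
$$x_a=\langle r_j\rangle-\langle r_i\rangle+\delta.\tag{3}$$
Conversely, take a feasible timetable on $E$ and any $\pi_o$. As $4h\ge T$, we can write $\pi_i-\pi_o\equiv\langle r_i\rangle+q_ih$ with $q_i\in\{0,1,2,3\}$ for all $i$. Then some type holds for every passenger activity.

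*Trees.* Consider a source cell $s$ and the events that passengers can reach from $s$. For each such event $j$, add a gauge $\sigma_{sj}$, registers $K_{sj}$ and $L_{sj}$, and a choice with the following alternatives.

- *Board*, if $(s,j)\in A$. We require $\langle\sigma_{sj}\rangle=\langle r_j\rangle$, $K_{sj}=h+\ell_{(s,j)}$, and $L_{sj}=0$.
- *Continue*, for each passenger activity $a=(i,j)$ with reachable $i$ and each type $(q,q',\delta)$ of $a$. We require that the type holds and that
$$\langle\sigma_{sj}\rangle=\langle\sigma_{si}\rangle,\qquad K_{sj}=K_{si}\oplus(\delta+\rho_a),\qquad L_{sj}=L_{si}\oplus1.$$

Equalities of registers are imposed digit by digit. The additions are installed regardless of the selected alternative. Finally, for each $(s,t)\in\mathcal D$, add a choice with one alternative for each access activity $(v,t)$ with reachable $v$. Its cost is
$$d_{st}\big(K_{sv}-h+\langle r_v\rangle-\langle\sigma_{sv}\rangle+\ell_{(v,t)}\big).\tag{4}$$
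All other costs are zero. The total size is $O(|V_{\text{source}}||A|\lambda)$, and $\lambda=O(\log_T\Lambda)$ because $b\ge\sqrt T$.

*Correctness.* Consider a solution of finite cost and a source cell $s$. The selected Continue activities contain no directed cycle. Indeed, by the registers $L$, its length would be a multiple of $b^\lambda\ge\Lambda>|A|$.

Following these activities backwards from $j$ hence leads to an event $k$ that selects Board. This defines a path $p$ from $s$ through $k$ to $j$, and $\langle\sigma_{sj}\rangle=\langle r_k\rangle$. Summing (3) along $p$ gives
$$K_{sj}\equiv h+c^x(p)-\langle r_j\rangle+\langle r_k\rangle\mod b^\lambda.$$
Both sides lie in $[0,b^\lambda)$, so they are equal. Therefore, (4) is $d_{st}$ times the cost of an $s$-$t$-route, and the total cost is at least $F_I(\pi)$.

Conversely, let $\pi$ be feasible. Fix phases and types as above, and select the alternatives along a shortest path tree for each $s$. Fill the registers with integer digits in the order of the tree, and let each OD pair select the last activity of a shortest route. This solution costs $F_I(\pi)$.

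*Rational bounds.* Multiply $T,\ell,u,\rho$ by $\Lambda$. The new instance has parameters $\Lambda'\le\Lambda^2$ and $b'\ge\Lambda$, so two digits suffice. Construct its integral extension, and divide the period time and all bounds by $\Lambda$. ◀

### 4.4 All Functions with an Integral Extension

The hyperplanes $\pi_j-\pi_i=k$, for $i\neq j$ and $k\in\mathbb Z$, partition $\mathbb R^E$ into relatively open polyhedra, which we call *faces*. Each face is a simplex modulo the line $\mathbb R\mathbf 1$.

Explicitly, group the coordinates of a point of a face into $m$ classes by their fractional parts, in increasing order. Let $k(i)$ be the class of $i$, and let $n_i$ be the integer part of its coordinate. The closure of the face consists of all $\pi$ with
$$\pi_i=n_i+\theta_{k(i)},\qquad\theta_1\le\dots\le\theta_m\le\theta_{m+1}:=\theta_1+1.$$
The *gaps* $\theta_{k+1}-\theta_k$ are its barycentric coordinates.

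▶ **Theorem 13.** *Let $T\ge3$. A function $F:\mathbb R^E\to\mathbb R\cup\{\infty\}$ has an integral PESP extension if and only if*

1. *$F$ is invariant under translation by $T\mathbb Z^E+\mathbb R\mathbf 1$,*
2. *$F$ is lower semicontinuous, and*
3. *on each face, $F$ is either identically $\infty$ or the minimum of finitely many affine functions.*

**Proof.** Let $J$ be an integral extension with events $W$. Property (1) is inherited from $F_J$. If a point of a face $\Psi\subseteq\mathbb R^W$ is feasible, then all of $\overline\Psi$ is feasible with the same offset, since the bounds are integers. On $\overline\Psi$, we can thus write $F_J=\sum_kc_k(\theta_{k+1}-\theta_k)$.

Projection to $\mathbb R^E$ deletes the classes that miss $E$. It maps $\overline\Psi$ onto a closed face, whose gaps are sums of blocks of cyclically consecutive gaps. To minimize over a fiber, we assign each such sum to a gap of its block with the smallest $c_k$. The minimum is therefore affine on the projected closed face.

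Hence $F$ is the pointwise minimum of functions that are affine on one closed face and $\infty$ elsewhere. Each face carries finitely many of them, because translating $\Psi$ by $T\mathbb Z^{W\setminus E}$ yields the same function. The arrangement is locally finite, and closed faces are unions of faces. This gives (2) and (3).

Conversely, assume (1)–(3). There are finitely many faces modulo $T\mathbb Z^E$. For each representative $\Phi$ on which $F$ is finite, and each affine function $\varphi$ in its description (3), we build an alternative. Pick $\pi^\circ\in\Phi$, order $E$, and take an activity $(i,j)$ with bounds
$$\big[\lfloor\pi^\circ_j-\pi^\circ_i\rfloor,\ \lceil\pi^\circ_j-\pi^\circ_i\rceil\big]\qquad\text{for all }i<j.$$

A feasible tension $x_{ij}$ differs from $\pi^\circ_j-\pi^\circ_i$ by less than $1$. For $i<j<k$, the sum $x_{ij}+x_{jk}-x_{ik}$ is thus a multiple of $T$ of absolute value less than $3$, so it vanishes. Consequently, the tensions are the coordinate differences of a point of $\overline\Phi$. The feasible timetables of the alternative are exactly $\overline\Phi+T\mathbb Z^E$.

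The function $\varphi$ is constant in direction $\mathbf 1$, as it is bounded from below by $F$ on $\Phi$. We can hence choose weights and a constant such that the alternative costs $\varphi$ on $\overline\Phi$. By (2), the inequality $\varphi\ge F$ extends from $\Phi$ to $\overline\Phi$. The choice among all these alternatives therefore has value at least $F$, and by (1) and (3) it attains $F$. Now apply Corollary 9. ◀

In particular, there is no restriction on the walls along which $F$ bends concavely. This explains why the shape of the shortest path subdivision is no obstacle.

▶ Remark 14. Theorem 13 fails for $T=2$. Rounding down preserves feasibility in an integral instance. On integer timetables with $T=2$, each activity is either void or a linear equation modulo $2$. The integer points at which $F$ is finite thus form an affine space modulo $2$, which (1)–(3) do not imply.

## 5 Limits of PESP Extensions

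In this section, extensions may have arbitrary real bounds and weights. For an event $v$ of an extension, let $\omega_v$ be the total weight entering $v$ minus the total weight leaving $v$. We write $e_i$ for the unit vector of event $i$.

### 5.1 The Cost of Route Choice

▶ **Lemma 15.** *Let $J$ be a PESP extension of $F$ with events $W$, and let $i\in E$. If $\theta\mapsto F(\pi+\theta e_i)$ is finite and affine on an open interval, then its slope there is $\sum_{v\in C}\omega_v$ for some $C\subseteq W$.*

**Proof.** The additive group $\Gamma$ generated by $T$ and the bounds of $J$ is countable. We can thus pick $\theta$ in the interval with $\pi_i+\theta-\pi_j\notin\Gamma$ for all $j\in E\setminus\{i\}$. Let $\hat\pi$ be a minimizer in Definition 2 for $\pi+\theta e_i$.

Let $C$ consist of the events joined to $i$ by an undirected path of activities whose tensions are at a bound. Then $\hat\pi_v-\hat\pi_i\in\Gamma$ for $v\in C$, so $C\cap E=\{i\}$. All activities with exactly one end in $C$ lie strictly between their bounds. Shifting $C$ by a small $\varepsilon$ of either sign is therefore feasible, and
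$$F(\pi+(\theta+\varepsilon)e_i)\le F(\pi+\theta e_i)+\varepsilon\sum_{v\in C}\omega_v.$$
Using both signs of $\varepsilon$ proves the claim. ◀

▶ **Lemma 16.** *Suppose that $\alpha_1,\dots,\alpha_K$ are linear combinations of $N$ real numbers with coefficients in $\{0,\pm1\}$. Then there are an index set $Q$ with $|Q|\le N$ and an integer $1\le\Delta\le N!$ such that every $\Delta\alpha_k$ is a combination of $(\alpha_q)_{q\in Q}$ with integer coefficients of absolute value at most $N!$.*

**Proof.** Let $Q$ index a row basis of the coefficient matrix, and let $\Delta$ be the absolute value of a non-zero maximal minor of these rows. Apply Cramer's rule, noting that all minors have absolute value at most $N!$. ◀

The *corridor* with $n\ge2$ stations has two lines, each serving the stations $1,\dots,n$ in this order. All driving and dwelling activities have bounds $[1,2]$, and there are no other activities between events. The cells of a station are joined to both lines by access activities of length zero. All pairs $s<t$ are OD pairs. Theorem 12 gives an extension of size $O(n^2)$ with rational bounds.

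▶ **Theorem 17.** *Consider the corridor with $n$ stations, and let $K:=\binom n2$.*

1. *If the demands are $M,M^2,\dots,M^K$ with $M:=K!+1$, then every PESP extension of $F_I$ has at least $K$ events.*
2. *For arbitrary positive demands, every PESP extension of $F_I$ has at least $\log_3(n!)-4n$ activities.*

**Proof.** (1) The timetables with offset zero and all tensions in $(1,2)$ form an open set $U$. For each OD pair, the two lines are equally fast on a hyperplane. These hyperplanes are distinct, and they all contain the timetables in $U$ with all tensions equal to $3/2$.

For any $(s,t)$, we can thus find a point of $U$ on its hyperplane and on no other. Move the arrival of the first line at $t$. The slopes of $F_I$ on the two sides of the point differ by $d_{st}$. By Lemma 15, every demand is a $\{0,\pm1\}$-combination of the numbers $\omega_v$.

If there were fewer than $K$ events, Lemma 16 would give a non-trivial integer relation among $M,\dots,M^K$ with coefficients of absolute value at most $M-1$. This is impossible, as the highest term would exceed the sum of the others in absolute value.

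(2) Add the fewer than $4n$ activities of the event network to the extension, with weight zero. The result is still an extension. Let it have $m$ activities.

For each ordering of the stations, choose distinct numbers $\delta_1,\dots,\delta_n\in[0,1/2]$ in that order. Give the first line the driving time $3/2+\delta_{k+1}-\delta_k$ from $k$ to $k+1$, and set all other tensions to $3/2$. The first line is strictly faster from $s$ to $t$ if $\delta_t<\delta_s$, and strictly slower otherwise.

Any two of these $n!$ tensions disagree on the faster line for some OD pair. The total travel time at their midpoint is therefore strictly larger than the average of their total travel times. Their optimal lifts must lie in different polytropes, since otherwise the midpoint of the lifts would be feasible and attain the average. This is a variant of the midpoint argument of [10].

On the other hand, there are at most $3^m$ polytropes. At a vertex of a polytrope, the activities at a bound connect each component of the network, since otherwise a part could be shifted in both directions. The vertex is thus determined by the sets of activities at their lower and upper bounds. Hence $3^m\ge n!$. ◀

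### 5.2 Vehicle Capacities

We now give the driving activities capacities, and distinguish centrally assigned from user-optimal routes, as in [3].

- $F_I^{\mathrm{sys}}(\pi)$ is the minimum total travel time when each demand may be split fractionally among its routes, subject to the capacities.
- $F_I^{\mathrm{user}}(\pi)$ equals $F_I(\pi)$ if the demands can be split among *shortest* routes within the capacities.

Both functions are $\infty$ if $\pi$ is infeasible or no such splitting exists. The first can be evaluated in polynomial time as a multicommodity flow problem. Such problems can encode linear systems [4], and we use this to produce slopes with many different denominators.

▶ **Theorem 18.** *Let $T\ge3$. For integer time data, $F_I^{\mathrm{sys}}$ always has an integral PESP extension. However, for every $n\ge1$, there is an instance with $O(n)$ vertices and activities, unit capacities, demands at most $3$, and no transfers, such that every PESP extension of $F_I^{\mathrm{sys}}$ has at least $(2^n-1)/(n+1)$ events.*

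**Proof.** The polytope of splittings that respect the capacities does not depend on $\pi$. The first claim follows from Corollary 9, with one alternative per vertex of this polytope.

*A polytope.* Consider the $5n$ non-negative variables $y_m,y_m',\bar y_m$ for $0\le m<n$ and $\alpha_m,\alpha_m'$ for $1\le m\le n$. With the convention $\bar y_n:=0$, take the $4n$ equations
$$\begin{aligned}y_m+\bar y_m&=1,& y'_m+\bar y_m&=1&&(0\le m<n),\\ y_{m-1}+y'_{m-1}+\alpha_m+\bar y_m&=1,&\alpha_m+\alpha'_m+\bar y_0&=1&&(1\le m\le n).\end{aligned}$$
Write them as $H\zeta=\mathbf 1$, where $\zeta$ collects the variables, and let $P:=\{\zeta\ge0\mid H\zeta\le\mathbf 1\}$. With $y_n:=1$, the equations give $y_m=2y_{m-1}+\alpha_m$ and $\alpha_m+\alpha_m'=y_0$.

Let $q=2^n+\sum_{m=1}^n\varepsilon_m2^{n-m}$ with $\varepsilon\in\{0,1\}^n$. Let the set $Z$ contain $\alpha_m$ if $\varepsilon_m=0$, and $\alpha'_m$ otherwise. The equations have a unique solution $\zeta^q$ that vanishes on $Z$. It is non-negative and has $y_0=1/q$. It is the unique maximizer over $P$ of
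$$\mathbf 1^\top H\zeta-\tfrac12\sum_{v\in Z}\zeta_v,$$
a linear function with positive coefficients. After scaling, $\zeta^q$ therefore maximizes $c^\top\zeta$ for all $c$ in a non-empty open subset of $(0,1)^{5n}$.

*The network.* For a variable $v$ that occurs in $k_v$ equations, create a line with one driving activity for each of these equations. Its driving activities have bounds $[1,1]$, and its dwelling activities have bounds $[0,0]$. Also create a *bypass*, a single driving activity with bounds $[k_v,k_v+1]$. An OD pair with demand $1$ has access to the first and last events of both the line and the bypass.

For an equation with $k$ variables, create an OD pair with demand $k-1$. Join its source cell to the tails, and its target cell to the heads, of the $k$ driving activities of this equation. These activities lie on different lines, so each route of the pair uses exactly one of them. All access lengths are $0$, and all capacities are $1$. The size is $O(n)$, because $k\le4$.

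Let $\zeta_v$ be the share of the OD pair of $v$ that uses the line. The passengers of an equation fit into the remaining capacity if and only if $\sum_v(1-\zeta_v)\ge k-1$, where the sum runs over its variables. This means $\sum_v\zeta_v\le1$. Their travel time is constant. If $c_v$ denotes the slack of the bypass of $v$, then
$$F_I^{\mathrm{sys}}=\text{const}+\min_{\zeta\in P}\sum_vc_v(1-\zeta_v).$$
Now move the arrival event of the bypass of $\bar y_0$. For each integer $q\in[2^n,2^{n+1})$, the slope $1-\bar y_0=1/q$ occurs on an open interval, for suitable times of the other events.

*Counting denominators.* Let an extension have $N$ events. By Lemmas 15 and 16, every such $q$ divides $\Delta\prod_{q'\in Q}q'$, where $\Delta\le N!$ and $Q$ consists of at most $N$ of these integers. Every positive integer below $2^{n+1}$ divides some $q$. Hence
$$\operatorname{lcm}(1,\dots,2^{n+1}-1)\le N!\,2^{(n+1)N}.$$

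We use the classical bound $\operatorname{lcm}(1,\dots,2k+1)\ge4^k$ [12]. It holds because the product of the left side with $\int_0^1t^k(1-t)^k\,dt\le4^{-k}$ is a positive integer. We may assume $N\le2^{n+1}$, so that $N!\le2^{(n+1)N}$. Taking $k=2^n-1$ gives $2^n-1\le(n+1)N$. ◀

▶ **Theorem 19.** *For every $T\ge3$, there is an instance with four events and one OD pair for which $F_I^{\mathrm{user}}$ has no PESP extension.*

**Proof.** In Example 10, give $a$ capacity $2$ and $b$ capacity $1$. On feasible timetables, $F_I^{\mathrm{user}}$ is finite if and only if $x_a\le x_b$. In particular, it is finite at $\pi^\theta:=(0,\theta,-\theta,0)$ for all $\theta\in[1,2]$.

Suppose that an extension exists. It has only countably many offsets, so there are $\theta<\theta'$ such that $\pi^\theta$ and $\pi^{\theta'}$ have feasible lifts with the same offset. For a fixed offset, feasibility is a system of difference constraints, and is therefore preserved by coordinatewise maxima. Thus $(0,\theta',-\theta,0)$ has a feasible lift. But this timetable has $x_a=\theta'>\theta=x_b$, a contradiction. ◀

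## 6 Conclusion and Outlook

For integer time data and $T\ge3$, shortest path routing can be expressed exactly within PESP at polynomial cost. A single shortest path region need not be expressible (Theorem 19), but the travel time function always is. Theorem 18 shows that polynomial size does not follow from polynomial-time evaluation alone.

Any exact PESP method can thus be applied to TimPass without modification. Our constructions have considerable constants, and we make no claim about their computational performance. Changing a route changes many offsets of the extension, so it is natural to ask for an extension in which rerouting is a single step of tropical neighborhood search. It also remains open whether the logarithmic factor in Theorem 12 is needed for integer bounds, and whether the quadratic lower bound persists for small demands.
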